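\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\kDS}{\tilde{\kappa}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\norm}[1]{\lVert #1 \rVert_{\pi}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle_{\pi}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A Short Proof of Geometric Bounds for Averaging Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charron-Bost bounded the convergence rate of averaging algorithms whose time-varying stochastic matrices are irreducible, have positive diagonals, have their positive entries bounded away from zero, and share one Perron vector. We give a short, self-contained proof of this theorem and of its geometric form for reversible matrices. Each agent is split into a sender and a receiver, and the contraction achieved in one step is read off a sum of squares on the resulting bipartite graph.

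A single path in this graph yields the bound $1-1/(4n^2)$ for the Metropolis algorithm on $n$ agents whose network is always connected and bidirectional. This argument does not use reversibility. It also gives the bound $1-\dmin/(2\dmax n^2)$ for the EqualNeighbor algorithm when the network is always strongly connected and Eulerian, and each agent keeps a fixed degree in $[\dmin,\dmax]$.
\end{abstract}

\section{Introduction}

Sensors that pool their measurements and clocks that synchronize face the same task: their values must approach a common limit, although each of them hears only a few others, over links that come and go. This is the \emph{asymptotic consensus} problem. Repeated local averaging solves it under mild conditions, and the question is then how fast.

\subsection{Networks and averaging algorithms}

In each round of an \emph{averaging algorithm}, every agent replaces its value by a weighted mean of the values it hears, its own included. A round thus multiplies the vector of values by a stochastic matrix. The \emph{EqualNeighbor} algorithm gives the same weight to all the values an agent hears. The \emph{Metropolis} algorithm gives each link the inverse of the larger degree of its two ends.

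We assume that the network is strongly connected in every round, that the positive weights are bounded away from zero, and that the matrices have a common Perron vector. In this setting, Charron-Bost~\cite[Theorem~13]{CB20} showed that consensus is reached at a rate bounded by the supremum of the second singular values of the matrices. For reversible matrices, she turned this into a geometric bound expressed with families of paths~\cite[Corollary~14]{CB20}. Her leading application is the bound $1-1/(4n^2)$ for Metropolis on bidirectional networks of $n$ agents~\cite[Proposition~20]{CB20}.

\subsection{Contribution}

We prove these three results under the same assumptions and with no loss in the constants.

In~\cite{CB20}, the second singular value $\sigma$ of a matrix $A$ is reached through eigenvalues, in two ways. For general $A$, the spectral gap of $A^\dag A$ is bounded by sorting the entries of a vector and by a case analysis of the cuts of $A^\dag A$. For reversible $A$, the top of the spectrum is handled with paths and the bottom with Gershgorin's theorem. The Metropolis bound comes at the end of the second route, and uses the inequality of Diaconis and Stroock~\cite{DS91} with one path for each pair of agents.

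We start instead from the identity
\[
2(1-\sigma)=\min_{x,y}\ \sum_{i,j}\pi_iA_{ij}\,(x_j-y_i)^2 ,
\]
where $\pi$ is the Perron vector, and $x$ and $y$ have mean zero and variance one under $\pi$. The sum runs over the edges of a bipartite graph. We keep only the terms on one path, from the largest entry of~$x$ to the smallest, and apply the Cauchy--Schwarz inequality once. This proves the general theorem, convergence included, and a count of the degrees along the path gives $1-1/(4n^2)$. The sorting argument, the cut lemma, the diagonalization, Gershgorin's theorem and the Diaconis--Stroock inequality all drop out of these two proofs. The geometric bound for reversible matrices comes from the same identity, on writing $x=u+v$ and $y=u-v$.

Since the one-path argument needs no reversibility, it also covers EqualNeighbor on directed Eulerian networks with fixed degrees. There it sharpens~\cite[Proposition~22]{CB20}, whose proof relies on reversibility and so applies only to bidirectional networks. We do not revisit the extension in~\cite{CB20} to time-varying Perron vectors.

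\paragraph{Related work.}
The tools used here are classical, and our contribution is the shorter route obtained by combining them. Our bipartite graph is the standard \emph{symmetric lift}, or \emph{reversible dilation}, used for singular values by Ruotolo and Vadhan~\cite{RV25} and by Wolfer and Kontorovich~\cite{WK22}, among others. Its paths are the \emph{alternating paths} of Montenegro~\cite{Mon06}, who derives mixing bounds from them through conductance and evolving sets. Applying Cauchy--Schwarz along a path between extreme entries goes back at least to Landau and Odlyzko~\cite{LO81}. Nedi\'c and Liu~\cite{NL14} use that idea for time-varying averaging, with a quadratic form whose coefficients involve products of two weights. The two summations over paths in Proposition~\ref{prop:rev} are those of~\cite[Proposition~6]{CB20} and~\cite{DS91}, and sums of terms $(v_i+v_j)^2$ serve in~\cite{DS91} to bound the least eigenvalue.

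As for convergence rates, multiplying one-step singular values is a standard method for inhomogeneous Markov chains; see Saloff-Coste and Z\'u\~niga~\cite{SZ10}. The sorting and cut arguments that we bypass originate with Nedi\'c et al.~\cite{NOOT09}. Olshevsky~\cite{Ols17} obtained a quadratic bound for Lazy Metropolis on a fixed graph from the hitting time estimate in~\cite{NOSY10}. Our degree count is the bipartite version of the one in~\cite[Lemma~19]{CB20}, credited there to~\cite{IKOY03}. Mixing bounds for walks on a fixed Eulerian graph appear in~\cite{Mon06} and, for lazy walks, in~\cite{BPS16}.

\section{Preliminaries on stochastic matrices}

\subsection{Notation}

Let $n\geq2$ and $[n]=\{1,\dots,n\}$. In this section and the next, $A$ is an irreducible stochastic matrix of size $n$ with a positive diagonal. Its Perron vector $\pi$ is the positive probability vector with $A^{\mathrm T}\pi=\pi$. The \emph{weights} $c_{ij}=\pi_iA_{ij}$ therefore satisfy
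\begin{equation}\label{eq:marginals}
\sum_j c_{ij}=\pi_i \qquad\text{and}\qquad \sum_i c_{ij}=\pi_j .
\end{equation}
The matrix is \emph{reversible} if $c_{ij}=c_{ji}$ for all $i,j$. We write $\alpha(A)$ for the least positive weight, and $a(A)=\min_iA_{ii}$.

We equip $\IR^n$ with the inner product $\ip xy=\sum_i\pi_ix_iy_i$ and its norm $\norm{\cdot}$, and denote the adjoint of~$A$ by $A^\dag$. Let $\Delta^\bot$ be the space of vectors orthogonal to $\one=(1,\dots,1)^{\mathrm T}$, and let $S$ be its unit sphere. By~\eqref{eq:marginals} we have $\ip{Ax}{\one}=\ip x\one$, so $A$ maps $\Delta^\bot$ into itself. Its operator norm on $\Delta^\bot$ is
\[
\sigma(A)=\max_{x\in S}\norm{Ax}=\max_{x,y\in S}\ip{y}{Ax}.
\]

\subsection{A Green formula with two vectors}

For $x,y\in\IR^n$, set
\[
\E(x,y)=\sum_{i,j}c_{ij}\,(x_j-y_i)^2 .
\]

\begin{lem}\label{lem:green}
The minimum of $\E(x,y)$ over $x,y\in S$ equals $2\,(1-\sigma(A))$.
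\end{lem}

\begin{proof}
Expanding the squares and using~\eqref{eq:marginals} gives $\E(x,y)=\norm x^2+\norm y^2-2\ip y{Ax}$.
\end{proof}

In particular $\sigma(A)\leq1$. The self-adjoint matrix $A^\dag A$ fixes $\one$ and has quadratic form $\norm{Ax}^2$, so its second largest eigenvalue is $\lambda_2(A^\dag A)=\sigma(A)^2$. We need this only to match the notation of~\cite{CB20}.

\subsection{Two elementary inequalities}

Let $\N(x)=\max_ix_i-\min_ix_i$. If $x\in\Delta^\bot$ and $m$ is the midpoint of its extreme entries, then $\norm x^2+m^2=\norm{x-m\one}^2\leq\N(x)^2/4$. This gives Popoviciu's inequality
\begin{equation}\label{eq:range}
4\,\norm x^2\leq\N(x)^2\qquad(x\in\Delta^\bot).
\end{equation}
For real $z_0,\dots,z_\ell$ and positive $w_1,\dots,w_\ell$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(z_0-z_\ell)^2\leq\Big(\sum_{k=1}^\ell\frac1{w_k}\Big)\sum_{k=1}^\ell w_k\,(z_{k-1}-z_k)^2 .
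\end{equation}
We apply~\eqref{eq:cs} along paths whose edges carry the weights $c_{ij}$. Paths have no repeated node. The \emph{$A$-length} $|\gamma|_A$ of a path $\gamma$ is the sum of the inverse weights of its edges.

\section{Upper bounds on the second singular value}

\subsection{A bound from one path}

Let $H_A$ be the undirected bipartite graph with \emph{senders} $1,\dots,n$ and \emph{receivers} $1',\dots,n'$, in which $j$ and $i'$ are joined by an edge of weight $c_{ij}$ whenever $c_{ij}>0$. Since the diagonal of $A$ is positive, each $i$ is adjacent to $i'$, and each positive off-diagonal entry $A_{ij}$ provides a path $i,i',j$. By irreducibility, $H_A$ is connected, and any two senders are at most $2(n-1)$ edges apart.

\begin{prop}\label{prop:path}
If any two senders are joined in $H_A$ by a path of $A$-length at most $R$, then
\[
\sigma(A)\leq1-\frac2R .
\]
In particular, $\sigma(A)\leq1-\alpha(A)/(n-1)$.
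\end{prop}

\begin{proof}
Let $x,y\in S$. Place the value $x_j$ at the sender $j$ and the value $y_i$ at the receiver $i'$. Then $\E(x,y)$ is the weighted sum of the squared differences across the edges of $H_A$. Join a sender where $x$ is largest to one where $x$ is smallest by a path of $A$-length at most $R$. By~\eqref{eq:range}, and by~\eqref{eq:cs} along this path,
\[
4\leq\N(x)^2\leq R\,\E(x,y).
\]
Lemma~\ref{lem:green} gives the first claim. For the second, take $R=2(n-1)/\alpha(A)$.
\end{proof}

\subsection{The reversible case}\label{sec:rev}

This subsection is needed only for Corollary~\ref{cor:geo}. Let $G_A$ be the directed graph on $[n]$ with an edge $(i,j)$ of weight $c_{ij}$ whenever $c_{ij}>0$. For each ordered pair $i\neq j$, choose in $G_A$ a nonempty set $\Gamma_{ij}$ of edge-disjoint paths from $i$ to $j$, and also one path $\gamma_{ij}$ from $i$ to $j$. The geometric quantities of~\cite{CB20} and~\cite{DS91} are, respectively,
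\[
\kappa(A)=\max_{i\neq j}\Big(\sum_{\gamma\in\Gamma_{ij}}|\gamma|_A^{-1}\Big)^{-1}
\qquad\text{and}\qquad
\kDS(A)=\max_e\sum_{(i,j)\,:\,e\in\gamma_{ij}}\pi_i\pi_j\,|\gamma_{ij}|_A ,
\]
where $e$ ranges over the edges of $G_A$.

\begin{prop}\label{prop:rev}
If $A$ is reversible, then for any choice of the paths,
\[
\sigma(A)\leq1-\min\Big(2a(A),\frac1K\Big),\qquad\text{where } K=\min\big(\kappa(A)/2,\ \kDS(A)\big).
\]
\end{prop}

\begin{proof}
Let $x,y\in S$, and write $x=u+v$ and $y=u-v$. Then $u\in\Delta^\bot$ and $\norm u^2+\norm v^2=1$. In the square of $x_j-y_i=(u_j-u_i)+(v_j+v_i)$, the cross term is antisymmetric in $i,j$, whereas $c_{ij}$ is symmetric. Hence
\[
\E(x,y)=\E(u,u)+\sum_{i,j}c_{ij}(v_i+v_j)^2\geq\E(u,u)+4a(A)\norm v^2 ,
\]
where we kept only the terms $i=j$ of the sum. By Lemma~\ref{lem:green}, it remains to show that $2\norm u^2\leq K\,\E(u,u)$, and we may assume $u\neq0$.

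For an edge $e=(k,l)$, put $q_e=c_{kl}(u_k-u_l)^2$, so that $\E(u,u)=\sum_eq_e$. By~\eqref{eq:cs}, each path $\gamma$ from $i$ to $j$ satisfies
\begin{equation}\label{eq:q}
(u_i-u_j)^2\leq|\gamma|_A\sum_{e\in\gamma}q_e .
\end{equation}
First let $u$ be largest at $i$ and smallest at $j$. Dividing~\eqref{eq:q} by $|\gamma|_A$, summing over the edge-disjoint paths in $\Gamma_{ij}$, and using~\eqref{eq:range}, we get
\[
4\norm u^2\leq\N(u)^2\leq\kappa(A)\,\E(u,u).
\]
Next, sum~\eqref{eq:q} over the paths $\gamma_{ij}$ with coefficients $\pi_i\pi_j$. Since $u\in\Delta^\bot$, we get
\[
2\norm u^2=\sum_{i\neq j}\pi_i\pi_j(u_i-u_j)^2
\leq\sum_eq_e\sum_{(i,j)\,:\,e\in\gamma_{ij}}\pi_i\pi_j|\gamma_{ij}|_A
\leq\kDS(A)\,\E(u,u).\qedhere
\]
\end{proof}

\section{Averaging algorithms and convergence rates}

\subsection{Executions and asymptotic consensus}

The network in round $t\geq1$ is a directed graph $\dG(t)$ on $[n]$, with an edge $(j,i)$ when $i$ hears $j$. An execution of an averaging algorithm is a sequence
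\[
x(t)=A(t)\,x(t-1),\qquad x(0)\in\IR^n,
\]
where $A(t)$ is stochastic and $A_{ij}(t)>0$ exactly when $(j,i)$ is an edge of $\dG(t)$. It \emph{achieves asymptotic consensus} if $x(t)$ tends to a multiple $x^*$ of $\one$. Its \emph{convergence rate} is then
\[
\varrho=\limsup_{t\to\infty}\lVert x(t)-x^*\rVert^{1/t},
\]
which does not depend on the norm. We keep the labels of~\cite{CB20} for the assumptions.
\begin{description}
\item[A1:] Each $\dG(t)$ is strongly connected and contains all $n$ self-loops.
\item[A2:] The nonzero entries of $A(t)$ are bounded away from zero, uniformly in $t$.
\item[A3:] The Perron vector $\pi$ of $A(t)$ does not depend on $t$.
\item[A4:] Each $A(t)$ is reversible.
\end{description}

\subsection{Case of a common Perron vector}

Under A1--3, both $a=\inf_ta(A(t))$ and $\alpha=\inf_t\alpha(A(t))$ are positive.

\begin{thm}[cf.\ Theorem 13 in~\cite{CB20}]\label{thm:main}
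Every execution satisfying A1--3 achieves asymptotic consensus, and
\[
\varrho\ \leq\ \sup_{t\geq1}\sigma(A(t))\ =\ \sup_{t\geq1}\sqrt{\lambda_2\big(A(t)^\dag A(t)\big)}\ \leq\ 1-\frac{\alpha}{n-1}.
\]
\end{thm}

\begin{proof}
Let $s=\sup_t\sigma(A(t))$. Proposition~\ref{prop:path} gives $s\leq1-\alpha/(n-1)<1$. Put $x^*=\ip{x(0)}\one\,\one$, so that $x(0)-x^*\in\Delta^\bot$. Each $A(t)$ fixes $x^*$ and maps $\Delta^\bot$ into itself with norm at most $s$. Hence $\norm{x(t)-x^*}\leq s^t\,\norm{x(0)-x^*}$ for all $t$.
\end{proof}

\begin{cor}[cf.\ Corollary 14 in~\cite{CB20}]\label{cor:geo}
Consider an execution satisfying A1--4, and suppose that $\kappa(A(t))\leq\kappa$ and $\kDS(A(t))\leq\kDS$ for all $t$. Then it achieves asymptotic consensus, and
\[
\varrho\leq1-\min\Big(2a,\ \frac1{\min(\kappa/2,\,\kDS)}\Big).
\]
\end{cor}

\begin{proof}
Bound each $\sigma(A(t))$ in Theorem~\ref{thm:main} by Proposition~\ref{prop:rev}.
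\end{proof}

The statement in~\cite{CB20} has $\kappa$ in place of $\kappa/2$, and so follows from this one. Its forms in terms of the normalized diameter and the bottleneck measure come from the fact that every edge has $A$-length at most $1/\alpha(A)$. Indeed, if each $\Gamma_{ij}$ consists of $k$ paths of at most $\ell$ edges, then $\kappa(A)\leq\ell/(k\,\alpha(A))$. If the paths $\gamma_{ij}$ have at most $\delta$ edges and no edge lies on more than $b$ of them, then $\kDS(A)\leq\delta\,b\,\max_i\pi_i^2/\alpha(A)$.

\section{Metropolis and EqualNeighbor algorithms}

\subsection{The algorithms}

Assume A1, fix a round, and let $d_i$ be the in-degree of $i$ in that round. The self-loop is counted, so $2\leq d_i\leq n$. When $i$ hears $j\neq i$, the entry $A_{ij}$ is
\[
\frac1{\max(d_i,d_j)},\qquad\frac1{2\max(d_i-1,d_j-1)},\qquad\frac1{d_i}
\]
for the \emph{Metropolis}, \emph{Lazy Metropolis}, and \emph{EqualNeighbor} algorithms, respectively. The diagonal entry makes each row sum to one. Thus $A_{ii}\geq1/d_i$ for Metropolis, $A_{ii}\geq1/2$ for Lazy Metropolis, and $A_{ii}=1/d_i$ for EqualNeighbor. All positive entries are at least $1/(2n)$, so A2 holds.

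A graph is \emph{bidirectional} if the reverse of each edge is an edge, and \emph{Eulerian} if each node has equal in-degree and out-degree. In either case, both $i$ and $i'$ have degree $d_i$ in $H_A$.

\subsection{Quadratic bounds}

A \emph{geodesic} is a path with the fewest edges between its ends.

\begin{lem}\label{lem:deg}
The degrees of the nodes on a geodesic of $H_A$ sum to at most $4n$.
\end{lem}

\begin{proof}
If two nodes of the geodesic have a common neighbor, their positions on it differ by at most two, hence by exactly two since $H_A$ is bipartite. So each of the $2n$ nodes of $H_A$ is adjacent to at most two nodes of the geodesic.
\end{proof}

\begin{prop}[Propositions 20 and 21 in~\cite{CB20}]\label{prop:met}
Assume A1, and that every $\dG(t)$ is bidirectional. Then the Metropolis and Lazy Metropolis algorithms achieve asymptotic consensus with, respectively,
\[
\varrho\leq1-\frac1{4n^2}\qquad\text{and}\qquad\varrho\leq1-\frac1{8n^2}.
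\]
\end{prop}

\begin{proof}
The matrices are symmetric, so A3 holds with $\pi_i=1/n$. For Metropolis, each edge $\{j,i'\}$ of~$H_A$, including those with $j=i$, has $A$-length at most $n(d_i+d_j)$. A node of a geodesic lies on at most two of its edges, so by Lemma~\ref{lem:deg} every geodesic has $A$-length at most $R=2n\cdot4n=8n^2$. For Lazy Metropolis, the edge bound is $2n(d_i+d_j)$, which gives $R=16n^2$. Apply Proposition~\ref{prop:path} and Theorem~\ref{thm:main}.
\end{proof}

\begin{prop}[cf.\ Proposition 22 in~\cite{CB20}]\label{prop:en}
Assume A1, that every $\dG(t)$ is Eulerian, and that each degree $d_i$ is independent of $t$. Let $\dmin$ and $\dmax$ be the least and greatest degrees. Then the EqualNeighbor algorithm achieves asymptotic consensus with
\[
\varrho\leq1-\frac{\dmin}{2\,\dmax\,n^2}\leq1-\frac1{(2+\dmax-\dmin)\,n^2}.
\]
\end{prop}

\begin{proof}
Let $D=\sum_id_i\leq n\dmax$ and $\pi_i=d_i/D$. Each positive product $\pi_iA_{ij}$ equals $1/D$, and column~$j$ contains $d_j$ of them. So $\pi$ is the Perron vector in every round. By Lemma~\ref{lem:deg}, a geodesic of~$H_A$ has fewer than $4n/\dmin$ edges, each of $A$-length $D$. Proposition~\ref{prop:path} with $R=4n^2\dmax/\dmin$ and Theorem~\ref{thm:main} give the first inequality. The second holds because $2\dmax/\dmin=2+2(\dmax-\dmin)/\dmin$ and $\dmin\geq2$.
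\end{proof}

The bound stated in~\cite{CB20} has $3+\dmax-\dmin$ in the denominator, and is derived there through A4. That assumption fails for Eulerian graphs that are not bidirectional, such as a directed triangle with self-loops. Proposition~\ref{prop:en} includes these graphs.

\end{document}
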